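# Worst-Case Runtime of the (1+1) ES with the 1/5-Rule for Minimization in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jägersküpper (2003) proved that the (1+1) Evolution Strategy with Gauss mutations and the 1/5-rule needs $\Theta(tn)$ expected steps for $t\in\mathrm{poly}(n)$ halvings of the distance to the optimum in $\mathbb R^n$, provided the objective is monotone in the Euclidean distance. We extend this theorem to the $L_p$-distance for every fixed $1<p<\infty$ and large $n$. From any starting point, with a suitably scaled initial mutation, the expected runtime is $O(tn)$ for $p\ge2$ and $O(t\,n^{p/(2p-2)})$ for $p<2$. From worst-case starting points, no adaptation of isotropic mutations achieves a smaller order. For $p<2$ this lower bound is proved for $t$ up to $\exp(n^{\Omega(1)})$.

The upper bound for $p<2$ is a special case of the bound $O(n(L^{1/(p-1)}t+\log n))$. The latter holds for all convex functions that exceed their minimum by at least the $p$th power of the distance to the optimum and whose gradient is $(p-1)$-Hölder continuous with constant $L$.

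**Keywords:** Evolution Strategies, Expected Runtime, Mutation Adaptation, $L_p$-Norms, Hölder-Continuous Gradient

## 1 Introduction

An evolution strategy (ES) sees its objective function only through comparisons, so its runtime is determined by the shape of the level sets. The first runtime analysis in $\mathbb R^n$, by Jägersküpper [9], treats Euclidean spheres. It consists of a lower bound for every adaptation of isotropic mutations and a matching upper bound for Rechenberg's 1/5-rule.

Ellipsoids were treated next [10]. Most later work studies a variant of the rule that rescales the mutations after every step. For this variant, Akimoto, Auger, and Glasmachers [1] prove the bound on spheres for arbitrary accuracy and initialization. Morinaga et al. obtain explicit rates on convex quadratics [12] and on smooth strongly convex functions [13]. The most general bound with explicit dependence on $n$ that we know of is due to He [8]. Its leading term is $O((nL/\mu)\log(1/\varepsilon))$ for functions with an $L$-Lipschitz gradient that satisfy the Polyak–Łojasiewicz inequality with constant $\mu$. Linear convergence is also known on wider classes, including positively homogeneous functions with continuously differentiable level sets [4, 2], but without the order of the runtime in $n$.

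These results leave the runtime open for the $L_p$-norms with $p\ne2$. For $p>2$, applying [8] to $\|x\|_p^2$ gives $O(n^{2-2/p})$ steps per halving. For $p<2$ the level sets have unbounded curvature, and the bounds for Lipschitz gradients do not apply. Hölder-continuous gradients have been studied for methods that use function values [15], in a nonconvex and noisy setting and with a superlinear dependence on $n$.

### The Scenario

The (1+1) ES starts at $a\in\mathbb R^n$. In each *step* it draws a mutation vector $m$ and replaces the current point $x$ by $x+m$ if and only if $f(x+m)\le f(x)$. In that case $m$ is *accepted*.

A mutation is *isotropic* if, given the past and the length $|m|$, its direction is uniformly distributed. Our lower bounds allow the length to depend on the past and on $f$ in any way.

Our upper bounds concern the algorithm of [9]. It uses *Gauss mutations* $m=sZ$, where $Z$ is a standard normal vector, and the run is divided into *phases* of $n$ steps. If fewer than $n/5$ mutations of a phase are accepted, the *1/5-rule* halves $s$ (a $\div$-phase). Otherwise it doubles $s$ (a $\times$-phase). We write $s_i$ for the factor used in phase $i$.

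The optimum is placed at the origin and $a\neq0$. Throughout, $p>1$ is a constant, $\nu:=p-1$, and $q:=p/\nu$.

**Definition 1.** A *profile* is a convex differentiable function $F$ with $F(0)=0$ and $F(x)\ge|x|^p$ for all $x$. A measurable function $f$ *has the profile* $F$ if $F(x)<F(y)$ implies $f(x)<f(y)$. We consider profiles of two types, each with a parameter $K$:

- **(H)** $p\le2$ and $|\nabla F(x)-\nabla F(y)|\le L|x-y|^\nu$ for all $x,y$. Here $K:=L^{1/\nu}$.
- **(P)** $p>2$ and $F(x)=n^{p/2-1}\|x\|_p^p$. Here $K:=1$.

Let $R(x):=F(x)^{1/p}\ge|x|$. For $t\ge1$, the *runtime* $T_t$ is the number of steps until $R(x)\le2^{-t}R(a)$.

For $p\le2$ and $x=(x_1,y)\in\mathbb R\times\mathbb R^{n-1}$, two profiles of type (H) will serve as *test profiles*:

- the *norm profile* $\|x\|_p^p$, with $L=8n^{(1-\nu)/2}$ and hence $nK=8^{1/\nu}n^{q/2}$;
- the *ridge profile* $|x_1|^p+\frac L{16}|y|^p$, for any $L\ge16$.

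To check these constants, let $|y|\ge|z|$. Both $|y|^{\nu-1}(y-z)$ and $(|y|^{\nu-1}-|z|^{\nu-1})z$ have length at most $|y|^{\nu-1}|y-z|\le2|y-z|^\nu$. Hence $\nabla|y|^p$ is $\nu$-Hölder with constant 8 in every dimension. For the norm profile, apply this to each coordinate and use $\sum_i|v_i|^{2\nu}\le n^{1-\nu}|v|^{2\nu}$.

### Results

All results are for $n$ sufficiently large. Theorem 2 bounds the runtime of the 1/5-rule for every profile of type (H) or (P), every $t\ge1$, and every initialization. If $s_1=\Theta(R(a)/(nK))$, the bound is $O(nKt)$, plus $O(n\log n)$ when $p<2$.

Theorem 1 gives lower bounds for every adaptation of isotropic mutations. For $p<2$ it yields $\Omega(nKt)$ on both test profiles, provided the search starts near the first axis, $L\ge n^{\Omega(1)}$, and $Kt$ is at most $\exp(n^\gamma)$ for a constant $\gamma>0$.

Theorem 3 combines the two for the $L_p$-distance. In the worst case over starting points, and for $t$ up to $\exp(n^{\Omega(1)})$ if $p<2$, the expected runtime is

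$$\Theta\big(t\cdot n^{\max\{1,\;p/(2p-2)\}}\big),$$

and the 1/5-rule has optimal order. The case $p=2$ is the main theorem of [9]. To our knowledge the result is new for every other $p$, as is Theorem 2 for $p<2$.

For $p<2$, bounding each step at its worst possible location gives only $O(n^{q-1}t)$ on the norm profile, whereas the correct order is $n^{q/2}t$. The upper bound rests on showing that accepted mutations keep the search away from points of high curvature (Lemma 6). The lower bound rests on showing that no choice of mutation lengths lets the search move far from the axis (Lemma 5).

That an ES settles at some distance from a ridge is known from approximate analyses of other strategies, see [3]. We also use Gaussian smoothing as in [14], exponential moments as in [7], the sequences of phases from [9], and a logarithmic penalty for a badly scaled mutation in the spirit of [1].

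### Notions and Notations

We write $|x|$ for the Euclidean norm and $e_1$ for the first unit vector. The letters $c,C$ denote positive constants that may change from line to line. They, and the meaning of "large $n$", depend only on $p$ and, in the lower bound for $p<2$, on a constant $\lambda$ introduced below. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-cn^{c})$.

We use four standard inequalities.

- **(T1)** If $\phi$ is $\Lambda$-Lipschitz, then $\mathrm P\{\phi(Z)>\mathrm E\phi(Z)+u\}\le e^{-u^2/(2\Lambda^2)}$ [6, Thm. 5.6].
- **(T2)** If $U$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$ and $\phi$ is $\Lambda$-Lipschitz there, then $\mathrm P\{|\phi(U)-\mathrm E\phi(U)|\ge u\}\le2e^{-cu^2/\Lambda^2}$ [16, Thm. 5.1.4].
- **(T3)** The total variation distance of two distributions is at most $\sqrt{\mathrm{KL}/2}$, where KL is their Kullback–Leibler divergence (Pinsker).
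- **(T4)** If each of $n$ successive events has conditional probability at most $r$ given the past, then at least $(r+u)n$ of them occur with probability at most $e^{-2u^2n}$ (Azuma–Hoeffding).

A coordinate of $U$ has density proportional to $(1-z^2/n)^{(n-3)/2}$ on $[-\sqrt n,\sqrt n]$, with a normalizing factor $\Theta(1)$. Hence

$$\text{this density is}\ \le Ce^{-z^2/2}\ \text{everywhere, and}\ \ge ce^{-z^2/2}\ \text{for } |z|\le n^{1/4}.\tag{1}$$

## 2 One-Step Behavior

Fix $x\ne0$, and let $g:=\nabla F(x)$ and $G:=|g|$. We split the change of $F$ into a linear part and a curvature part:

$$D:=F(x+m)-F(x)=\langle g,m\rangle+B.$$

A mutation is accepted if $D<0$ and rejected if $D>0$, and we never need to know how ties are resolved. Convexity gives $B\ge0$ and $G\ge F(x)/|x|\ge R(x)^\nu$. For type (H),

$$B\le L|m|^p/p.\tag{2}$$

The same inequality at the origin shows $L\ge p$, so $K\ge1$ always.

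We begin with Gauss mutations. Let $h_s(x):=\mathrm EF(x+sZ)-F(x)=\mathrm E[B]$, and call the pair $(x,s)$ *easy* if $h_s(x)\le sR(x)^\nu/100$.

**Lemma 1.** *If $(x,s)$ is easy, the mutation $sZ$ is accepted with probability at least $1/3$. For every constant $C_1$ there is a constant $\kappa\in(0,1]$ such that $(x,s)$ is easy in each of the following cases:*

1. *$p\ge2$ and $s\le4\kappa R(x)/(nK)$;*
2. *$p<2$ and $s\le4\kappa R(x)/(n^{q/2}K)$;*
3. *$p<2$, $s\le4\kappa R(x)/(nK)$, and $h_s(x)\le C_1Ln^\nu s^p$.*

*Proof.* For an easy pair, Markov's inequality gives $B<sG/10$ with probability at least $0.9$. Moreover, $\langle g,m\rangle\le-sG/10$ with probability at least $0.46$. Both hold with probability at least $0.36$, and then $D<0$.

For type (H), inequality (2) gives $h_s(x)\le Ln^{p/2}s^p$. This settles case 2, and case 1 for $p=2$. Case 3 follows by substitution.

For type (P), Taylor's formula gives $B\le Cn^{p/2-1}\sum_i(|x_i|^{p-2}m_i^2+|m_i|^p)$. Let $\rho:=R(x)/\sqrt n=(\frac1n\sum_i|x_i|^p)^{1/p}$. The power mean inequality gives $\sum_i|x_i|^{p-2}\le n\rho^{p-2}$. For $s\le\rho$ we obtain $h_s(x)\le Cn^{p/2}s^2\rho^{p-2}=Cns^2R(x)^{p-2}$, which settles case 1. ∎

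The bound used in case 2 cannot be improved pointwise: for the norm profile it equals $8ns^p$, while $h_s(e_1)\ge cns^p$. Section 3 will show that the search mostly visits points covered by case 3.

The next lemma says that, unless $s$ is small, a mutation is unlikely to be accepted with a negligible gain. A different comparison of Gaussians serves the same purpose in [8].

**Lemma 2.** *Let $\kappa\in(0,1]$, $s\ge\kappa R(x)/(nK)$, and $\delta:=\kappa/(20nK)$. The probability that $sZ$ is accepted and $F(x+sZ)>(1-\delta)F(x)$ is at most $1/20$.*

*Proof.* Let $Y:=x+sZ$. By convexity, $F(Y)\le F(x)$ implies $F((1-\delta)Y)\le(1-\delta)F(x)$. The probability in question is therefore at most the total variation distance between $Y$ and $(1-\delta)Y$. The divergence of the latter from the former is

$$\tfrac12\Big(\delta^2|x|^2/s^2+n\big((1-\delta)^2-1-2\ln(1-\delta)\big)\Big)\le\tfrac{\delta^2}2\big(|x|^2/s^2+3n\big)\le2\,(\delta nK/\kappa)^2.$$

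Now (T3) gives the claim. ∎

We turn to arbitrary isotropic mutations. For the rest of this section, $p<2$ and $F$ is a test profile with $L\ge n^\lambda$ for a constant $\lambda>0$. For the norm profile we may take $\lambda=1-p/2$. We condition on the length $\ell:=|m|>0$ and put

$$\gamma:=\frac{\min\{\nu,\lambda\}}{40},\quad \sigma:=\frac\ell{\sqrt n},\quad \varrho:=\Big(\frac GL\Big)^{1/\nu},\quad \xi:=\frac\ell\varrho,\quad \theta:=\frac{\mathrm E[B]}{\sigma G},\quad \omega:=e^{-\theta^2/2}.$$

**Lemma 3.** *$\theta\ge c\sqrt n\,\xi(1+\xi)^{\nu-1}$.*

*Proof.* Since $G=L\varrho^\nu$, the claim is equivalent to $\mathrm E[B]\ge cL\ell^2(\varrho+\ell)^{\nu-1}$. In every dimension, the Hessian of $|u|^p$ has smallest eigenvalue $p\nu|u|^{\nu-1}$. The first-order Taylor remainder of this function at $u$ with increment $v$ is thus at least $c|v|^2(|u|+|v|)^{\nu-1}$, an expression that increases with $|v|$.

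For the ridge profile, $G\ge L|y|^\nu/16$, so $|y|\le C\varrho$. The last $n-1$ coordinates of $m$ have expected squared length $\ell^2(1-1/n)$, and the claim follows.

For the norm profile, $p^2\sum_i|x_i|^{2\nu}=G^2=64n^{1-\nu}\varrho^{2\nu}$. Hence at least $n/2$ coordinates satisfy $|x_i|\le C\varrho/\sqrt n$. By (1), $|m_i|\ge\sigma/2$ with probability at least $c$. Each of these coordinates therefore contributes at least $c\sigma^2((\varrho+\ell)/\sqrt n)^{\nu-1}$ to $\mathrm E[B]$. Summing gives the claim. ∎

Next we show that, unless acceptance is very unlikely, the accepted mutations nearly form a half-space.

**Lemma 4.** *Let $x=(1,y)$ with $F(x)\le2$, and let $\tilde y:=(0,y)$. Either $m$ is accepted with probability at most $\exp(-cn^{2\gamma})$, or all of the following hold.*

1. *$\theta\le n^\gamma$, $\ \sigma\le C\theta G^{1/\nu}/(nK)$, $\ \sigma G\le Cn^{\gamma-1}$, and $n\sigma\le CGn^{-8\gamma}$.*
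2. *There is an event $A$ on which $m$ is accepted, such that acceptance outside $A$ has probability at most $\exp(-cn^{2\gamma})$, and*
$$\mathrm P\{A\}\le C\omega,\qquad \mathrm E[-D\,1_A]\ge c\,\sigma G\omega/(1+\theta)^2.$$
3. *There is $\beta\in[0,C\omega]$ such that for each $v\in\{g,e_1,\tilde y\}$ we have $|\langle v,m\rangle|\le\sigma|v|n^{2\gamma}$ on $A$, and*
$$\big|\mathrm E[\langle v,m\rangle1_A]+\sigma\beta\langle v,g\rangle/G\big|\le C\sigma|v|\,\omega\,n^{-8\gamma}.$$

*Proof.* On the ball of radius $\ell$, the function $B$ is Lipschitz with constant $L\ell^\nu=G\xi^\nu$. As $\mathrm E[D]=\theta\sigma G$, inequality (T2) gives

$$\mathrm P\{D\le0\}\le2\exp\big(-c\theta^2/(1+\xi^\nu)^2\big).$$

If $\xi\ge1$, this is at most $2e^{-cn}$ by Lemma 3. If $\xi<1$ and $\theta>n^\gamma$, it is at most $2\exp(-cn^{2\gamma})$. So assume $\xi<1$ and $\theta\le n^\gamma$.

Lemma 3 now gives $\xi\le C\theta/\sqrt n$, that is, $\sigma\le C\theta\varrho/n$. This is the second inequality of claim 1. By (2),

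$$0\le F(x-\varrho g/G)\le F(x)-\varrho G/q,$$

so $\varrho G\le2q$, which yields the third. Since $G\ge g_1=p$, we also have $\varrho\le C$. Thus $n\sigma\le C\theta G\varrho^{1-\nu}/L\le CGn^{\gamma-\lambda}$, which yields the fourth.

Let $\delta:=n^{-10\gamma}$. Call $m$ *typical* if $|B/(\sigma G)-\theta|\le\delta$ and $|\langle v,m\rangle|\le\sigma|v|n^{2\gamma}$ for the three vectors $v$. As a function of $m/\sigma$, the quantity $B/(\sigma G)$ has Lipschitz constant $\xi^\nu\le Cn^{-19\gamma}$. By (T2), $m$ is atypical with probability at most $\exp(-cn^{4\gamma})\le\omega n^{-2}$. Let $A$ be the event that $m$ is typical and accepted.

Put $\zeta:=-\langle g,m\rangle/(\sigma G)$, which has the density described in (1), and let $A_0:=\{\zeta\ge\theta\}$. For typical $m$ we have $|D/(\sigma G)-(\theta-\zeta)|\le\delta$. A typical $m$ in the symmetric difference of $A$ and $A_0$ therefore satisfies $|\zeta-\theta|\le\delta$. By (1), this has probability at most $C\delta\omega$. Since $\mathrm P\{A_0\}\le C\omega$, we get $\mathrm P\{A\}\le C\omega$.

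Let $r:=1/(1+\theta)\ge2\delta$. By (1), with probability at least $cr\omega$ the mutation is typical and $\zeta\in[\theta+r,\theta+2r]$. It is then accepted with $-D\ge\sigma Gr/2$. Since $-D\ge0$ on all of $A$, claim 2 follows.

By symmetry about the direction $g$, we have $\mathrm E[m1_{A_0}]=-\sigma\beta g/G$, where $\beta:=\mathrm E[\zeta1_{A_0}]\in[0,C\omega]$. Replacing $A_0$ by $A$ changes the expectation of $\langle v,m\rangle$ by at most $\sigma|v|(Cn^{2\gamma}\delta\omega+\sqrt n\,\omega n^{-2})$. This proves claim 3. ∎

For $x=(x_1,y)$ with $x_1>0$ we define

$$W(x):=\frac{F(x)}{x_1^p}-1,\qquad V(x):=2p\ln x_1-\ln F(x),\qquad \Psi(x):=\frac{|y|^2}{x_1^2}+\varepsilon\ln(1+W(x)).$$

The function $V=\ln F-2\ln(1+W)$ is a lower bound on $\ln F$, and $\Psi$ measures the deviation from the axis.

The constant $\varepsilon$ is chosen as follows. Let $w_*:=2^{-p/(2-p)}$ and $\psi:=\varepsilon\ln(1+w_*)$. Take $\varepsilon\in(0,1/40]$ so small that $(2\varepsilon)^{2/p}+2\varepsilon^2\le\psi/2$, which is possible because $2/p>1$. Both test profiles satisfy $|y|^2/x_1^2\le W^{2/p}$. Hence

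$$\Psi\le\psi\ \Rightarrow\ W\le w_*<1\ \text{ and }\ |y|^2/x_1^2\le W/2,\qquad\quad W\le2\varepsilon\ \Rightarrow\ \Psi\le\psi/2.\tag{3}$$

Let $\Delta V$ and $\Delta\Psi$ denote the changes when $x$ is replaced by $x+m$.

**Lemma 5.** *Let $x_1>0$ and $\Psi(x)\le\psi$. For every length $\ell$ there is an event $A$ on which $m$ is accepted and $x_1+m_1>0$, such that acceptance outside $A$ has probability at most $\exp(-cn^{2\gamma})$, and:*

1. *$\mathrm E[\Delta V\,1_A]\ge-C/(nK)$;*
2. *$\Delta\Psi\le1/\sqrt n$ on $A$;*
3. *if $\Psi(x)>\psi/2$, then $\mathrm E[(e^{\sqrt n\,\Delta\Psi}-1)1_A]\le0$.*

*Proof.* As $F$ is homogeneous, we may assume $x_1=1$. Then $F(x)\le2$ and $|y|\le1$ by (3). In the first alternative of Lemma 4, let $A$ be empty. Otherwise take $A$ from that lemma. Note that $G\ge p$ and $|m|=\sigma\sqrt n\le1/2$.

On $A$ we have $D\le0$ and $m_1^2\le\sigma^2n^{4\gamma}\le\sigma$. Thus

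$$\Delta V=2p\ln(1+m_1)-\ln(1+D/F(x))\ge2pm_1-2p\sigma-D/2,$$

and Lemma 4 gives

$$\mathrm E[\Delta V\,1_A]\ge\sigma\omega\big(cG/(1+\theta)^2-C\big).$$

The right side is negative only if $G\le C(1+\theta)^2$. In that case Lemma 4(1) gives

$$\sigma\omega\le Ce^{-\theta^2/2}(1+\theta)^{1+2/\nu}/(nK)\le C/(nK).$$

This proves claim 1.

By Taylor's formula and $\ln(1+D/F(x))\le D/2$, we have on $A$

$$\Delta\Psi\le X:=2\langle\tilde y,m\rangle-(2|y|^2+\varepsilon p)\,m_1+\varepsilon D/2+Cn\sigma^2.$$

Since $0\ge D\ge\langle g,m\rangle$ on $A$, Lemma 4 gives $|X|\le C\sigma Gn^{2\gamma}\le Cn^{3\gamma-1}\le1/\sqrt n$ there. This proves claim 2.

We have $g_1=p$, and $\langle\tilde y,g\rangle=pW$ by Euler's identity. Lemma 4 therefore yields

$$\mathrm E[X1_A]\le-\frac{\sigma\beta p}{G}\big(2W-2|y|^2-\varepsilon p\big)-c\,\sigma G\omega n^{-2\gamma}+C\sigma G\omega n^{-8\gamma}.$$

If $\Psi(x)>\psi/2$, then (3) gives $W>2\varepsilon$ and $2|y|^2\le W$, so the bracket is nonnegative. Thus $\mathrm E[X1_A]\le-c\sigma G\omega n^{-2\gamma}$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

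$$\mathrm E[(e^{\sqrt nX}-1)1_A]\le\sqrt n\,\sigma G\omega\big(-cn^{-2\gamma}+C\sqrt n\,\sigma Gn^{4\gamma}\big).$$

The last term in the bracket is at most $Cn^{5\gamma-1/2}$, and $7\gamma<1/2$. Claim 3 follows. ∎

## 3 Multi-Step Behavior and Expected Runtime

We first prove the lower bounds. Part 1 of the following theorem is essentially known [9, 11], and we include a short proof.

**Theorem 1.** *The following hold for large $n$ and every adaptation of isotropic mutations.*

1. *For every profile, $\mathrm E[T_t]\ge2(n-3)\big(t\ln2-\ln(R(a)/|a|)\big)$.*
2. *Let $p<2$, and let $F$ be a test profile with $L\ge n^\lambda$. If $a_1>0$, $F(a)\le(1+2\varepsilon)a_1^p$, and $Kt\le\exp(n^\gamma)$, then $T_t\ge c\,nKt$ with probability at least $1/2$. In particular, $\mathrm E[T_t]=\Omega(nKt)$.*

*Proof.* For part 1, let $u$ be the cosine of the angle between $x$ and $m$. Then $|x+m|\ge|x|\sqrt{1-u^2}$, so a step decreases $\ln|x|$ by at most $u^2/(2(1-u^2))$. Given the past, $u^2$ is $\mathrm{Beta}(\frac12,\frac{n-1}2)$-distributed, and this nonnegative bound has expectation $1/(2(n-3))$. At time $T_t$ we have $|x|\le2^{-t}R(a)$. Wald's argument gives the claim.

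For part 2, let $N:=\lfloor c_0nKt\rfloor$ with a small constant $c_0$. Define a process $\tilde x_0=a,\tilde x_1,\dots$ that follows the ES but is frozen forever in two situations:

- A mutation is accepted outside the event $A$ of Lemma 5. The process is then frozen without making this move.
- The process has reached a point with $\Psi>\psi$.

The first situation arises within $N$ steps with probability at most $N\exp(-cn^{2\gamma})=o(1)$.

For the second, note that $\Psi(a)\le\psi/2$ by (3). By Lemma 5(3), the expectation of $e^{\sqrt n\Psi}$ does not increase in a step that starts with $\Psi>\psi/2$. By Lemma 5(2), any other step ends with $e^{\sqrt n\Psi}\le e^{1+\sqrt n\psi/2}$. Hence

$$\mathrm E\,e^{\sqrt n\,\Psi(\tilde x_N)}\le(N+1)\,e^{1+\sqrt n\psi/2}.$$

By Markov's inequality, the second situation also has probability $o(1)$.

Now let $Y:=\ln F(a)-V(\tilde x_N)$. Then $Y\ge\ln F(a)-\ln F(\tilde x_N)\ge0$. For small enough $c_0$, Lemma 5(1) gives

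$$\mathrm E[Y]\le2\ln(1+2\varepsilon)+CN/(nK)\le0.1+0.07\,t.$$

If the process is not frozen and $T_t\le N$, then $Y\ge t\ln2$. By Markov's inequality this has probability less than $1/4$. Altogether, $\mathrm P\{T_t\le N\}\le1/4+o(1)$. ∎

The upper bound for $p<2$ needs the estimate of $h_s$ assumed in Lemma 1(3). The next lemma provides it for any walk that selects among Gaussian steps without looking ahead. The selection rule plays no other role. Let $M:=\lfloor\frac\nu{10}\log_2n\rfloor$.

**Lemma 6.** *Let $F$ be of type (H) with $p<2$. Fix a point $x_0$, a number $\sigma>0$, and weights $k_1,\dots,k_I\in\{1,4,\dots,4^M\}$, each value occurring at most $2n$ times. Let*

$$x_j=x_{j-1}+\chi_j\,\sigma\sqrt{k_j}\,Z_j,$$

*where the $Z_j$ are independent standard normal vectors and $\chi_j\in\{0,1\}$ is a function of $Z_1,\dots,Z_j$. There is a constant $C_1$, depending only on $p$, such that w.o.p. every $x_j$ with $\chi_1+\dots+\chi_j\ge n/5$ satisfies*

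$$h_{2\sigma}(x_j)\le C_1Ln^\nu(2\sigma)^p.$$

*Proof.* We go backwards from $x_j$ through blocks of accepted steps of geometrically growing weight. Each block is replaced by an average over a Gaussian step of the same variance, at a small cost.

*Smoothing.* For $\tau\ge0$ and $w>0$ let

$$F_\tau(x):=\mathrm EF(x+\sigma\sqrt\tau Z),\qquad H_{\tau,w}:=(F_{\tau+w}-F_\tau)/w.$$

Then $h_{2\sigma}=4H_{0,4}$, and these functions have four properties:

- **(a)** $\mathrm EH_{\tau,w}(x+\sigma\sqrt kZ)=H_{\tau+k,w}(x)$.
- **(b)** $0\le H_{\tau,w}\le L(\sigma^2wn)^{p/2}/w$.
- **(c)** $H_{\tau,w}$ is Lipschitz with constant $L(\sigma^2wn)^{\nu/2}/w$.
- **(d)** $H_{\tau,w}\le\big(1+\frac{w'}{4\tau}\big)H_{\tau,w'}$ for $\tau>0$ and $w'\ge w$.

Property (a) holds because variances add. The function $F_\tau$ is convex, and its gradient satisfies the same Hölder condition as $\nabla F$. Together with $F_{\tau+w}(x)=\mathrm EF_\tau(x+\sigma\sqrt wZ)$, this gives (b) and (c). For (d), note that $F_\tau(x)$ is convex in $\sqrt\tau$. Its difference quotient $(\sqrt{\tau+w}+\sqrt\tau)H_{\tau,w}(x)$ is therefore nondecreasing in $w$. Now use $\sqrt{\tau+w'}\le\sqrt\tau\,(1+w'/(2\tau))$.

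*Scales.* Let $b_l:=2^l\lceil n^{\nu/4}\rceil$, so that every weight is at most $b_0$. Let $d$ be the largest index with $b_d\le n/20$. Put

$$w_0:=4,\qquad w_l:=b_l\,(b_l/n)^{\nu/4}\quad(1\le l\le d+1).$$

Since $w_1\ge n^{\nu^2/16}$, the $w_l$ are increasing for large $n$. Moreover $w_{d+1}=\Theta(n)$.

*Concentration.* The weight of an index set $S$ is $\sum_{i\in S}k_i$. For $1\le k\le n$ and $z:=k/(2n)$, the number of sets of weight $k$ is at most

$$z^{-k}\prod_i(1+z^{k_i})\le z^{-k}\exp\Big(2n\sum_{r\ge0}z^{4^r}\Big)\le z^{-k}e^{2k}\le(15n/k)^k.$$

Fix $j\in\{0,\dots,I\}$, an index $l\le d$, an integer $\tau\in[0,n]$, and a set $S\subseteq\{j+1,\dots,I\}$ of weight $k\in[b_0,n]$. The vector $m_S:=\sigma\sum_{i\in S}\sqrt{k_i}Z_i$ is distributed as $\sigma\sqrt kZ$ and is independent of $x_j$. By (a), (c), and (T1), the inequality

$$H_{\tau,w_l}(x_j+m_S)\le H_{\tau+k,w_l}(x_j)+2L\sigma^pn^{\nu/2}w_l^{\nu/2-1}\,k\sqrt{\ln(15n/k)}\tag{4}$$

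fails with probability at most $(15n/k)^{-2k}$. By a union bound, (4) holds for all these choices simultaneously, except with probability $\mathrm{poly}(n)\cdot15^{-b_0}$. We assume this from now on.

*Chaining.* Let $x_j$ be preceded by at least $n/5$ accepted steps, that is, steps with $\chi_i=1$. List them from the latest to the earliest. Cut off consecutive blocks $S_0,\dots,S_d$, where $S_l$ is the shortest next stretch of weight at least $b_l$. Its weight is less than $2b_l$. The blocks exist because $\sum_{l\le d}2b_l<n/5$.

Let $z_0:=x_j$, and let $z_{l+1}$ be the point of the walk just before the earliest step of $S_l$. Then $z_l=z_{l+1}+m_{S_l}$. Let $\tau_l$ be the total weight of $S_0,\dots,S_{l-1}$, and put $\alpha_l:=H_{\tau_l,w_l}(z_l)$. We apply (4) and then (d). As $\tau_{l+1}\ge b_{l+1}/2$, this gives for $0\le l\le d$

$$\alpha_l\le\big(1+(b_{l+1}/n)^{\nu/4}\big)\,\alpha_{l+1}+\eta_l,\qquad \eta_l:=4L\sigma^pn^{\nu/2}w_l^{\nu/2-1}b_l\sqrt{\ln(15n/b_l)}.$$

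The $b_l$ grow geometrically and stay below $n$, so the product of all the factors is at most $C$. Furthermore,

$$\eta_0\le CL\sigma^pn^{3\nu/4}\sqrt{\ln n},\qquad \eta_l\le4L\sigma^pn^\nu\,(b_l/n)^{\nu/4}\sqrt{\ln(15n/b_l)}\quad(l\ge1).$$

Hence $\sum_l\eta_l\le CL\sigma^pn^\nu$. Finally, (b) gives $\alpha_{d+1}\le CL\sigma^pn^\nu$. Therefore $h_{2\sigma}(x_j)=4\alpha_0\le CL\sigma^pn^\nu$. ∎

We now consider the 1/5-rule. Take $C_1$ from Lemma 6 if $p<2$, and $\kappa$ from Lemma 1. Let $R_i$ be the value of $R$ at the start of phase $i$, which is positive almost surely. Define the *level* of the phase and a threshold $J$ by

$$u_i:=\Big\lfloor\log_2\frac{s_i\,nK}{\kappa R_i}\Big\rfloor,\qquad J:=\begin{cases}\lceil(q/2-1)\log_2n\rceil&\text{if }p<2,\\0&\text{if }p\ge2.\end{cases}$$

Call phase $i$ *productive* if $R_{i+1}\le e^{-\kappa/(200pK)}R_i$.

**Lemma 7.** *Conditioned on any history up to the start of phase $i$, the following hold w.o.p.*

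1. *If phase $i$ is a $\times$-phase with $u_i\ge0$, it is productive.*
2. *If every step of phase $i$ starts from an easy pair, it is a $\times$-phase.*
3. *Let $p<2$ and $1\le r\le M$. If phase $i$ is a $\times$-phase and phases $i+1,\dots,i+r-1$ are $\div$-phases, then $h_s(x)\le C_1Ln^\nu s^p$ for $s=s_{i+r}$ and every current point $x$ of phase $i+r$.*

*Proof.* If $u_i\ge0$, Lemma 2 applies to every step of the phase, because $R$ never increases. By (T4), w.o.p. at most $n/10$ mutations are accepted without multiplying $F$ by at most $1-\delta$. A $\times$-phase then contains at least $n/10$ steps that do achieve this reduction. Since $(1-\delta)^{n/10}\le e^{-\kappa/(200K)}$, claim 1 follows.

For claim 2, apply (T4) to the events "the step starts from an easy pair and is rejected". By Lemma 1, each has conditional probability at most $2/3$.

For claim 3, fix $r$. Consider an auxiliary run of $r+1$ phases that uses the same normal vectors as the real run, but the prescribed factors

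$$s_i,\ \ 2s_i,\ \ s_i,\ \ s_i/2,\ \dots,\ 2^{2-r}s_i.$$

Lemma 6 applies to it with $\sigma:=2^{1-r}s_i$. Under the hypothesis of claim 3 the two runs coincide, and phase $i$ supplies at least $n/5$ accepted steps. A union bound over $r$ finishes the proof. ∎

Phase $i$ is called *regular* if the three statements of Lemma 7 hold for $i$.

**Theorem 2.** *Let $f$ have a profile of type (H) or (P), and let $n$ be large. For every $a\ne0$, $s_1>0$, and $t\ge1$, the (1+1) ES with Gauss mutations and the 1/5-rule satisfies*

$$\mathrm E[T_t]\le Cn\Big(Kt+\Big|\log_2\frac{s_1nK}{R(a)}\Big|+J\Big).$$

*Here $J=0$ for $p\ge2$ and $J=O(\log n)$ for $p<2$.*

*Proof.* Fix an integer $N_0\ge1$. Let $N$ be the number of phases $i\le N_0$ with $R_i>2^{-t}R_1$, and let $N_{\rm irr}$ be the number of irregular phases among them. We count the phases $i<N$. The number $N_{\rm pro}$ of productive ones is at most $CKt$.

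The level evolves as $u_{i+1}=u_i\pm1+d_i$, with sign $+$ for a $\times$-phase. The integers $d_i\ge0$ account for the decrease of $R$, and $\sum_{i<N}d_i\le t+1$. Divide the phases into four classes, with sizes as follows:

- $N_\times^+$ counts the $\times$-phases with $u_i\ge0$, and $N_\times^-$ those with $u_i<0$;
- $N_\div^+$ counts the $\div$-phases with $u_i>0$, and $N_\div^-$ those with $u_i\le0$.

Lemma 7(1) gives the first inequality below. The other two follow by telescoping $\max\{u_i,0\}$ and $\max\{-u_i,0\}$, respectively:

$$N_\times^+\le N_{\rm pro}+N_{\rm irr},\qquad N_\div^+\le|u_1|+N_\times^++t+1,\qquad N_\times^-\le|u_1|+N_\div^-.\tag{5}$$

It remains to bound $N_\div^-$. Call a $\div$-phase with $u_i\le0$ *cold* if it is regular and not productive. If there are $N_{\rm cold}$ such phases, then

$$N_\div^-\le N_{\rm pro}+N_{\rm irr}+N_{\rm cold}.\tag{6}$$

Throughout a cold phase we have $R(x)\ge R_i/2$, and hence $s_i\le2^{u_i}\cdot4\kappa R(x)/(nK)$. By Lemma 7(2), some pair $(x,s_i)$ of the phase is not easy. The three cases of Lemma 1 then show, in turn, that

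$$p<2,\qquad -J<u_i\le0,\qquad h_{s_i}(x)>C_1Ln^\nu s_i^p.\tag{7}$$

In particular, $N_{\rm cold}=0$ for $p\ge2$.

Let $p<2$, and call a maximal sequence of consecutive $\div$-phases a *descent*. Suppose $i$ and $i'$ are the first and last cold phases of a descent. Then $u_{i'}=u_i-(i'-i)+\sum_{i\le j<i'}d_j$. By (7), the descent contains at most $J+\sum_{i\le j<i'}d_j$ cold phases.

By (7) and Lemma 7(3), a descent containing a cold phase is of one of three kinds:

- it starts with phase 1;
- it follows an irregular $\times$-phase;
- it starts with $M$ phases that are not cold.

There are at most $N_\div^++N_{\rm pro}+N_{\rm irr}$ $\div$-phases that are not cold. Therefore

$$N_{\rm cold}\le J\Big(1+N_{\rm irr}+\frac{N_\div^++N_{\rm pro}+N_{\rm irr}}M\Big)+t+1.\tag{8}$$

We have $J/M\le C$, and the bound on $N_\div^+$ in (5) does not involve $N_{\rm cold}$. Combining (5), (6), and (8), we obtain for every $p$

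$$N\le C\,(Kt+|u_1|+J)+C\,(J+1)\,N_{\rm irr}.$$

The event $N\ge i$ is decided at the start of phase $i$. Lemma 7 thus gives $\mathrm E[N_{\rm irr}]\le\exp(-cn^c)\,\mathrm E[N]$. For large $n$, the last term therefore has expectation at most $\mathrm E[N]/2$, and so $\mathrm E[N]\le2C(Kt+|u_1|+J)$.

Now let $N_0\to\infty$. Every phase has $n$ steps, and $|u_1|\le|\log_2(s_1nK/R(a))|+C$, so the theorem follows. ∎

The two theorems together give the announced extension of [9, Theorem 2].

**Theorem 3.** *Fix $1<p<\infty$, let $n$ be large, and suppose that $\|x\|_p<\|y\|_p$ implies $f(x)<f(y)$. Let $T_t$, for $t\ge1$, be the number of steps until $\|x\|_p\le2^{-t}\|a\|_p$. Put*

$$n_p:=n^{\max\{1,\;p/(2p-2)\}},\qquad R(a)=n^{\max\{0,\;1/2-1/p\}}\|a\|_p.$$

1. *For every $a\ne0$, Gauss mutations with the 1/5-rule and $s_1=\Theta(R(a)/n)$ achieve $\mathrm E[T_t]=O(t\,n_p)$.*
2. *Every adaptation of isotropic mutations has $\mathrm E[T_t]=\Omega(t\,n_p)$ in each of the following cases, where $\varepsilon,\gamma>0$ depend only on $p$:*
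   - *$p=2$;*
   - *$p>2$, and either $|a_1|=\dots=|a_n|$ or $t\ge\log_2n$;*
   - *$p<2$, $\ a_1>0$, $\ \|a\|_p^p\le(1+2\varepsilon)a_1^p$, and $t\le\exp(n^{\gamma/2})$.*

*Proof.* The function $f$ has the norm profile if $p\le2$ and the profile of type (P) if $p>2$. In both cases $nK=\Theta(n_p)$, and $R$ is a constant multiple of $\|\cdot\|_p$.

Part 1 follows from Theorem 2. For $p\ge2$ its additional terms are $O(1)$. For $p<2$ they are $O(\log n)=O(K)$.

For $p\ge2$ we have $R(a)\le\sqrt n\,|a|$. Moreover, $R(a)=|a|$ if $p=2$ or if all $|a_i|$ are equal. Part 2 then follows from Theorem 1(1). For $p<2$ it follows from Theorem 1(2) with $\lambda=1-p/2$. ∎

The ridge profile shows that the dependence on $L$ in Theorem 2 is also the right one. Under the assumptions of Theorem 1(2), and with $s_1=\Theta(R(a)/(nK))$, the 1/5-rule needs $\Theta(nL^{1/(p-1)}t)$ expected steps on it.

## 4 Conclusion

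For every fixed $1<p<\infty$ and large $n$, the 1/5-rule has the optimal worst-case order among adaptations of isotropic mutations on functions monotone in the $L_p$-distance, within the range of $t$ stated in Theorem 3. The cost of a halving is linear in $n$ for $p\ge2$. For $p<2$ it is $n^{p/(2p-2)}$, which gives $n^{3/2}$ at $p=3/2$ and $n^2$ at $p=4/3$.

The two excluded norms admit no polynomial bound. For $p=\infty$, a mutation of $(1,\dots,1)$ is accepted only if none of its coordinates is positive. For $p=1$, a mutation of $e_1$ is accepted only if $|m_1|\ge\sum_{i\ge2}|m_i|$. Both events are exponentially unlikely for every positive mutation length.

Two questions remain open. For $p<2$, our lower bound needs a starting point near an axis, and we have not determined the runtime from a random starting point. Also, the proof of Theorem 2 uses the phases of length $n$, so it does not cover the variant of the rule that rescales after every step.
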